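\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Nc{\mathcal{N}}
\def\Uc{\mathcal{U}}
\def\Vc{\mathcal{V}}
\def\Yc{\mathcal{Y}}
\def\col{\textnormal{col}}
\def\diag{\textnormal{diag}}
\def\tr{\textnormal{tr}}
\def\g{\gamma}
\def\xh{\widehat{x}}

\begin{document}

\title{Fundamental limits of linear distributed filtering with locally known link failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed filters that are linear in the measurements and exchange no side information, such as time stamps or covariances. The system is linear and time-invariant, and the links of an undirected network fail independently with probability $q$. The gains of a node may depend on the failures of its own links in the last $w$ consensus steps. The order of the filter and the size of the messages are arbitrary. We prove a lower bound on the error of all these filters. For $w\leq1$ it implies that on every fixed graph the excess error over the centralized Kalman filter decays at best by a factor of order $q$ per consensus step, although a minimum cut of $\kappa$ links would allow $q^\kappa$. We find for every graph the values of $w$ for which this factor is $o(q)$, and for complete graphs its order for every $w$. Conversely, a time reversal argument yields linear filters of finite but very large order and window whose factor approaches $q^\kappa$. It also yields linear filters that attain the exact cut-set threshold for mean square boundedness by broadcasting one real number per step.
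\end{abstract}

{\bf Keywords}: Filtering, consensus, stochastic systems, random graphs, fundamental limits.

\section{Introduction}\label{sec:intro}

When a sensor network tracks a dynamical system, most nodes cannot observe the whole state, and the missing information reaches them through links that occasionally fail. Consensus-based filters spread this information with $\g$ exchanges among neighbors in each sampling interval \cite{olfati,dkf}. Two quantities measure their cost: the smallest $\g$ that keeps the error mean square bounded, and the speed at which the error approaches that of the centralized Kalman filter as $\g$ grows. This paper is concerned with the best possible values of these quantities.

The algorithms for unreliable networks can be divided in two groups. In the first group the messages carry side information about their own quality, in the form of covariances \cite{battistelli,liu}, time stamps \cite{dana,gupta,aoi} or control symbols \cite{tree}. With time stamps and one sensor the stability threshold is determined by the cuts of the graph \cite{dana,gupta}: a cut of $\kappa$ links, each failing with probability $q$, acts as one link failing with probability $q^\kappa$.

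In the second group the messages are only linear combinations of measurements, and each node chooses its gains from what it sees on its own links. Gains that depend on the local link states are designed in \cite{ugrinovskii}, and gains that depend on a finite loss history are studied for one link in \cite{smith}. The starting point of our work is the distributed Kalman filter (DKF) of Battilotti, Cacace and d'Angelo \cite{source}, which belongs to this group once its gains have converged. They give a number of consensus steps that suffices for mean square boundedness, in terms of the probability that the network is disconnected, and they show that the centralized covariance is recovered as $\g\to\infty$. These results concern one algorithm. The convergence rates in \cite{patterson} and the tracking limits in \cite{khan} also refer to iterations of fixed structure. Limits for general linear schemes are known for a single fading channel \cite{elia}. To our knowledge it has not been determined whether the filters of the second group can use redundant links as well as those of the first.

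We show that the answer depends on the number $w$ of steps for which a node remembers the failures of its own links, which we call the window. For independent symmetric failures and an observable and controllable system we obtain the following results.
\begin{itemize}
\item For every linear filter with window $w$, a cut acts at best as one link failing with probability $1/Z_w$, where $Z_w$ is a weighted count of the sets of cut links that one walk of $w$ nodes can touch (Theorem \ref{th:lower}). A larger state or longer messages cannot make up for a short window.
\item With a long enough finite window, a linear filter with scalar messages is mean square bounded exactly when the cut-set condition holds (Theorem \ref{th:exact}). This gives the exact minimum number of consensus steps for long windows.
\item For $w=1$ and unstable eigenvalues of geometric multiplicity one, the critical failure probability is determined, up to a factor depending only on the number of nodes, by the strong robustness of the graph (Theorem \ref{th:one}). This parameter comes from the study of Byzantine attacks, and it appears in sufficient conditions for erasure channels in \cite{mitra}. Here it is necessary, even though there is no attacker.
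\item The best convergence factor to the centralized filter is of order $q$ for $w\leq1$ and tends to $q^\kappa$ as $w\to\infty$, where $\kappa$ is the edge connectivity. We characterize the windows for which it is $o(q)$. On the complete graph with $N$ nodes it is of order $q^{\min(w,N-1)}$ for $w\geq1$ (Theorem \ref{th:speed}).
\end{itemize}

The lower bound uses a truncated likelihood ratio, as in the low-degree method of statistics \cite{kunisky}. The constructions trace an estimate backwards in time, as in the duality for voter models \cite{holley}. The new observation is that the loss history of a node is a timetable of the future for a walker that moves backwards. We combine it with a reachability argument for temporal graphs \cite{erlebach} and with polynomial erasure codes \cite{reed}.

Section \ref{sec:problem} defines the class of filters. Section \ref{sec:protocol} presents the protocol based on time reversal. The main results are in Section \ref{sec:analysis} and they are illustrated in Section \ref{sec:examples}. The longer proofs are in the appendix.

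\paragraph*{Notation and preliminaries}
$\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. $X\succeq Y$ means that $X-Y$ is positive semi-definite. $\otimes$ is the Kronecker product, and $\col_i$, $\diag_i$ are vertical and diagonal compositions. A matrix is Schur if its spectral radius is less than one. The symbols $O$, $o$, $\Theta$ refer to $q\to0$ with the graph and the window fixed.

\section{Problem statement and assumptions}\label{sec:problem}

The $N$ nodes of a graph $\Gc=(\Vc,\Ec)$ estimate the state $x_t\in\Real^n$ of
\begin{equation}
x_{t}=Ax_{t-1}+f_{t-1},\qquad y_t^{(i)}=C_ix_t+g_t^{(i)},\qquad t\geq1,\ i\in\Vc.
\end{equation}
The noises are zero-mean and white, with covariances $Q$ and $R_i$, and each $R_i$ is positive definite. They are independent of each other and of $x_0$, which has finite second moment. We write $C=\col_i(C_i)$, $R=\diag_i(R_i)$, $y_t=\col_i(y^{(i)}_t)$ and $g_t=\col_i(g^{(i)}_t)$. Node $i$ is a \emph{sensor} if $C_i\neq0$, and $\Nc^{(i)}$ is the set of its neighbors.

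At each time $t$ there are $\g\geq1$ consensus steps, and the $h$-th of them has index $k=(t-1)\g+h$. We set $\beta^e_k=1$ if the link $e$ works at step $k$, and $\beta^e_k=0$ if it fails, in both directions. As in \cite{source}, a node learns the state of its links after transmitting.

\begin{Assumption}\label{ass:graph}
$\Gc$ is simple, undirected and connected, and $N\geq2$.
\end{Assumption}
\begin{Assumption}\label{ass:system}
$(C,A)$ is observable and $(A,Q^{1/2})$ is controllable.
\end{Assumption}
\begin{Assumption}\label{ass:loss}
The variables $\beta_k^e$ are independent of each other, of $x_0$ and of the noises. Each is $0$ with probability $q\in(0,1)$ and $1$ with probability $p=1-q$.
\end{Assumption}

These assumptions are in force throughout the paper. Let $\xh^c_t$ be the estimate of the centralized Kalman filter and $P_t$ its error covariance. It is standard that $P_t$ tends to a positive definite $P_\infty$ and that $A_C=(I_n-K_\infty C)A$ is Schur, where $K_\infty=P_\infty C^\top R^{-1}$.

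A \emph{linear filter} is a recursion
\begin{align}
z^{(i)}_{t,0}&=F^{(i)}_{t}z^{(i)}_{t-1,\g}+K^{(i)}_ty^{(i)}_t,\label{eq:f1}\\
z^{(i)}_{t,h}&=F^{(ii)}_{k}z^{(i)}_{t,h-1}+\sum_{j\in\Nc^{(i)}}\beta_k^{ij}F^{(ij)}_{k}z^{(j)}_{t,h-1},\quad h=1,\dots,\g,\label{eq:f2}\\
\xh^{(i)}_t&=H^{(i)}_tz^{(i)}_{t,\g},\label{eq:f3}
\end{align}
with deterministic initial states. The dimensions of the states are arbitrary and may grow with time. The filter has \emph{finite order} if they are bounded. We set $P^{(i)}_t=\E[(x_t-\xh^{(i)}_t)(x_t-\xh^{(i)}_t)^\top]$, and the filter is \emph{mean square bounded at $i$} if $\sup_t\tr(P^{(i)}_t)<\infty$.

\begin{Definition}
A linear filter has \emph{window} $w\in\{1,2,\dots,\infty\}$ if each matrix used by node $i$ is a function of the time indices and of the states of the links at $i$ in the last $w$ steps. In \eqref{eq:f2} these steps include the current one. The filter has window $0$ if all its matrices are deterministic, except that $F_k^{(ii)}$ may be an affine function of the variables $\beta_k^{ij}$, $j\in\Nc^{(i)}$.
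\end{Definition}

\begin{Remark}
The classes increase with $w$, and the gains may be designed with full knowledge of $\Gc$, $q$ and the system. The DKF of \cite{source} with its asymptotic gains has window $0$, since it is coupled through $\sum_j\beta_k^{ij}(z^{(j)}-z^{(i)})$. A filter that renormalizes its weights over the messages received has window $1$. Momentum terms, running sums and buffers holding the last message of each neighbor enlarge only the state. Filters whose gains depend on received covariances, time stamps or Push-Sum weights are in general outside these classes.
\end{Remark}

For a nonempty $S\subsetneq\Vc$, let $\partial S$ be the set of links between $S$ and $\Vc\setminus S$, and let $d_S(v)$ be the number of these links at $v\in S$. The edge connectivity is $\kappa=\min_S|\partial S|$. A nonempty set $S$ is \emph{blind} to an eigenvalue $\lambda$ of $A$ if some complex $\xi\neq0$ satisfies $A\xi=\lambda\xi$ and $C_j\xi=0$ for all $j\in S$. By Assumption \ref{ass:system}, $\Vc$ is never blind. We denote by $\Lambda$ the set of eigenvalues with $|\lambda|\geq1$ to which some set is blind.

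\section{A linear protocol based on the loss history}\label{sec:protocol}

A node of a linear filter cannot tell whether the value sent by a neighbor is fresh, because this depends on distant failures. We overcome this difficulty by designing the protocol backwards in time.

Each node $v$ holds two inputs $\zeta_v,\eta_v\in\Real^n$, and steps $1,\dots,L$ are available. A \emph{backward walker} with window $w\geq1$ starts from a node $i$ at level $L$. At level $k\geq1$ and node $v$, it reads the states of the links at $v$ in the steps $\max(1,k-w+1),\dots,k$. It collects a term $B\zeta_v+B'\eta_v$, then it stays at $v$ or crosses a link that works at step $k$, and it passes to level $k-1$. At level $0$ it collects a last term of the same form. The moves and the matrices $B,B'$ are functions of its \emph{record}, that is, of all its positions and readings so far.

\begin{Lemma}\label{lem:reversal}
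Given a backward walker with window $w$ for each starting node $i$, there is a protocol of $L$ steps of the form \eqref{eq:f2}, with window $w$, after which each node $i$ holds the sum of the terms collected by its walker. The dimension of the states is bounded in terms of $\Gc$, $L$ and $n$.
\end{Lemma}
\textit{Proof.} Node $v$ keeps its inputs, and a register $z^v_k(\sigma)$ for each of the finitely many records $\sigma$ with which a walker could arrive at $v$ at level $k$. The register $z^v_0(\sigma)$ is the last term for that record. At step $k$, node $v$ appends its own actual readings to $\sigma$ and evaluates the rule of the walker. This gives matrices $B,B'$, a next node $u$ and a new record $\sigma'$, and the node sets
\begin{equation}\label{eq:register}
z^v_k(\sigma)=B\zeta_v+B'\eta_v+z^u_{k-1}(\sigma').
\end{equation}
If the extended record occurs for no realization of the failures, the register is set to zero. Otherwise $u=v$ or $\beta_k^{vu}=1$, so \eqref{eq:register} has the form \eqref{eq:f2} with window $w$. Unrolling \eqref{eq:register} from the initial record at node $i$ and level $L$ follows the actual path of the walker and adds up its terms. \hfill$\Box$

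\medskip
Let $\Uc$ be a family of nonempty sets of nodes that contains $\Vc$ and is closed under supersets. Fix a matrix $B_{U,j}$ for each $U\in\Uc$ and $j\in U$. Node $i$ \emph{succeeds} if its output is
\begin{equation}\label{eq:success}
\sum_{j\in U}B_{U,j}\zeta_j\qquad\textnormal{for some }U\in\Uc.
\end{equation}
For example, $\Uc=\{\Vc\}$ and $B_{\Vc,j}=I_n/N$ give average consensus. The walker is shown in Fig.~\ref{fig:walker}. A \emph{tour} is a sequence of moves and stays from $i$ back to $i$ that ends at a level $\geq0$. Step 2 is feasible because the walker has read the entire remaining timetable of every node in $\Kc$.

\begin{figure}[t]
\hrule\smallskip
\textbf{Algorithm: backward walker from node $i$, window $L$}
\smallskip\hrule
\begin{small}
\begin{enumerate}
\item[1:] Let $\Kc$ be the set of nodes visited so far, initially $\{i\}$, and $\Ec_\Kc$ the set of links with at least one end in $\Kc$.
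\item[2:] Among the tours from the current level that use only links of $\Ec_\Kc$, consider those whose set of nodes $U$ satisfies $U\in\Uc$ or $U\not\subseteq\Kc$. Choose one that ends at the highest level, breaking ties by a fixed rule.
\item[3:] If there is no such tour, collect $\eta_i$ and stop.
\item[4:] If $U\in\Uc$, follow the tour, collect $B_{U,j}\zeta_j$ once at each $j\in U$, and stop.
\item[5:] Otherwise follow the tour, collect nothing, and go to Step 1.
\end{enumerate}
\end{small}
\hrule
\caption{The walker. After stopping it stays at $i$ and collects nothing. Lemma \ref{lem:reversal} turns it into a causal linear protocol.}\label{fig:walker}
\end{figure}

Call a step \emph{good} for $i$ if the component of $i$ in the graph of working links belongs to $\Uc$. Set
\begin{equation}
m=2N^4,\qquad \kappa_i=\min\{|\partial S|:\ i\in S,\ S\notin\Uc\},
\end{equation}
with $\min\emptyset=\infty$ and $q^\infty=0$.

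\begin{Lemma}\label{lem:walker}
Let $L>m$. In the protocol of Fig.~\ref{fig:walker} node $i$ either succeeds or outputs $\eta_i$. It succeeds whenever $m$ steps are good for $i$. The probability that it does not succeed is at most $2^L(2^Nq^{\kappa_i})^{L-m}$.
\end{Lemma}

\begin{Lemma}\label{lem:scalar}
Fix $L>m$ and finitely many instances of the protocol. For all large $T$ they can be run together in $T$ steps, with window $T$ and with each node broadcasting one real number per step. In each instance node $i$ either succeeds or outputs $\eta_i$, and the probability $\pi_T$ that it does not succeed satisfies $\limsup_{T\to\infty}\pi_T^{1/T}\leq q^{\kappa_i(1-m/L)}$.
\end{Lemma}
The proofs are in Appendix \ref{app:walker}.

\begin{Remark}
The protocol uses the graph at design time, a number of registers exponential in $L$, and exact real arithmetic. Its purpose is to establish what linear filters can achieve. We make no claim about its efficiency.
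\end{Remark}

\section{Analysis of linear filters with link failures}\label{sec:analysis}

We first bound the error of an arbitrary linear filter. We then compare the bound with what can be achieved, for the number of consensus steps and for the convergence speed.

\subsection{Lower bounds on the estimation error}

For $w\geq1$, call $Y\subseteq\partial S$ \emph{$w$-visible} if some walk inside $S$ with at most $w$ nodes, counted with repetitions, touches every link of $Y$. Call $Y$ $0$-visible if $|Y|\leq1$. Let $\Yc_w(S)$ be the family of $w$-visible sets, which includes $\emptyset$, and define
\begin{equation}
Z_w(S)=\sum_{Y\in\Yc_w(S)}\left(\frac pq\right)^{|Y|}.
\end{equation}
Since $1+p/q=1/q$, we have
\begin{equation}\label{eq:Zs}
Z_0(S)=1+|\partial S|\frac pq,\quad
Z_1(S)=1+\sum_{v\in S}\big(q^{-d_S(v)}-1\big),\quad
Z_w(S)\leq q^{-|\partial S|}.
\end{equation}
The cut-set value $q^{-|\partial S|}$ is the product of the numbers $q^{-d_S(v)}$, whereas $Z_1(S)$ is at most their sum.

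\begin{Theorem}\label{th:lower}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold, $0\leq w\leq\infty$, $i\in S\subsetneq\Vc$ and $Z=Z_w(S)$. Every linear filter with window $w$ has the following properties.
\begin{enumerate}
\item[(i)] For all $t\geq1$,
\begin{equation}\label{eq:gap}
P^{(i)}_t-P_t\succeq Z^{-\g}\,P_t\Big(\sum_{j\notin S}C_j^\top R_j^{-1}C_j\Big)P_t.
\end{equation}
\item[(ii)] If $S$ is blind to $\lambda$ and $|\lambda|^2\geq Z^\g$, then $\tr(P_t^{(i)})\to\infty$.
\item[(iii)] Suppose that $1\leq w\leq d<\infty$ and that ends of distinct links of $\partial S$ are at distance at least $d$ in $\Gc$. Then (i) and (ii) also hold with $Z$ replaced by
\begin{equation}\label{eq:Zsep}
Z'=q^{-1}\big(1+(|\partial S|-1)\,p\,q^{d-w}\big),
\end{equation}
provided that the right side of \eqref{eq:gap} is divided by $|\partial S|$.
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:lower}. By (iii), at any fixed $q$ a cut with a given number of links becomes no better than one link as $d-w\to\infty$.

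\subsection{The minimum number of consensus steps}

For long windows the cut-set value in \eqref{eq:Zs} is attained.

\begin{Theorem}\label{th:exact}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold and fix $\g\geq1$. For each node $i$ the following are equivalent.
\begin{enumerate}
\item[(a)] $|\lambda|^2q^{\g|\partial S|}<1$ for every $\lambda\in\Lambda$ and every set $S\ni i$ blind to $\lambda$.
\item[(b)] Some linear filter with window $\infty$ is mean square bounded at $i$.
\item[(c)] Some linear filter of finite order and finite window, in which each node broadcasts one real number per step, is mean square bounded at $i$.
\end{enumerate}
One filter as in (c) serves all the nodes that satisfy (a). If $x_0$ and the noises are Gaussian, (a) is necessary also for nonlinear algorithms with arbitrary messages.
\end{Theorem}
The proof is in Appendix \ref{app:exact}. The last statement is the cut argument of \cite{dana,gupta} applied to several sensors. The new part is that (a) implies (c).

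Let $\g_w^*$ be the least $\g$ for which some linear filter with window $w$ is mean square bounded at all nodes. Theorems \ref{th:lower} and \ref{th:exact} give the following.

\begin{Corollary}\label{cor:steps}
Suppose $\Lambda\neq\emptyset$, and take maxima over $\lambda\in\Lambda$ and sets $S$ blind to $\lambda$. Then
\begin{align}
\g^*_w&>\max\frac{2\log|\lambda|}{\log Z_w(S)}&&\textnormal{for every }w,\\
\g^*_w&=1+\max\left\lfloor\frac{2\log|\lambda|}{|\partial S|\log(1/q)}\right\rfloor&&\textnormal{for all sufficiently large }w.
\end{align}
\end{Corollary}

When the gains depend only on the current link states, the size of a cut is replaced by
\begin{equation}
r_\lambda=\min_{S\textnormal{ blind to }\lambda}\ \max_{v\in S}d_S(v).
\end{equation}
If $\lambda$ has geometric multiplicity one, $r_\lambda$ is the largest $r$ such that $\Gc$ is strongly $r$-robust, in the sense of \cite{mitra}, with respect to the nodes that detect $\lambda$.

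\begin{Theorem}\label{th:one}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold and let every $\lambda\in\Lambda$ have geometric multiplicity one. For the existence of a linear filter with window $1$ that is mean square bounded at all nodes, it is
\begin{align*}
\textnormal{sufficient that}\quad&|\lambda|^{2/\g}q^{r_\lambda}<1\quad\textnormal{for all }\lambda\in\Lambda,\\
\textnormal{necessary that}\quad&|\lambda|^{2/\g}q^{r_\lambda}<N\quad\textnormal{for all }\lambda\in\Lambda.
\end{align*}
Under the sufficient condition, finite order and messages in $\Real^n$ are enough. The same statements hold for window $0$ with $r_\lambda$ replaced by $1$.
\end{Theorem}
The proof is in Appendix \ref{app:one}. If only one node $j$ detects $\lambda$, the set $S=\Vc\setminus\{j\}$ gives $r_\lambda=1$, however many links the graph has.

\subsection{Convergence speed to the centralized filter}

The results of this section apply to stable and unstable systems alike. Define
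\begin{equation}
\Delta_w(\g)=\inf\ \max_{i}\ \limsup_{t\to\infty}\tr(P_t^{(i)}-P_t),\qquad
\theta_w=\limsup_{\g\to\infty}\Delta_w(\g)^{1/\g},
\end{equation}
where the infimum is over linear filters with window $w$ and $\g$ consensus steps. Thus $\theta_w$ is the best asymptotic factor by which one more step reduces the excess error. It is nonincreasing in $w$. Call a nonempty set $S$ \emph{deficient} if some sensor lies outside it, and let
\begin{equation}
\mu_w=\min_{S\textnormal{ deficient}}\ \max_{Y\in\Yc_w(S)}|Y|\ \geq1 .
\end{equation}

\begin{Theorem}\label{th:speed}
Let Assumptions \ref{ass:graph}--\ref{ass:loss} hold.
\begin{enumerate}
\item[(i)] $1/Z_w(S)\leq\theta_w\leq q$ for every $w$ and every deficient $S$. In particular, if $\nu$ is the least degree of a sensor,
\begin{equation}\label{eq:theta1}
\frac{q}{q+\nu p}\leq\theta_1\leq\theta_0\leq q .
\end{equation}
\item[(ii)] $\lim_{w\to\infty}\theta_w=\theta_\infty=q^\kappa$. More precisely, for integers $\ell\geq1$, $L>2N^4$ and $w\geq L\ell$,
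\begin{equation}\label{eq:thetaw}
q^\kappa\leq\theta_w\leq2^{(N+1)/\ell}\,q^{\kappa(1-2N^4/L)} .
\end{equation}
\item[(iii)] Let $1\leq w<\infty$. If $\mu_w=1$ then $\theta_w=\Theta(q)$. If $\mu_w\geq2$ then $\theta_w=O\big(q^{1+1/(2w^2)}\big)$.
\item[(iv)] If $\Gc$ is complete and $w\geq1$, then $\theta_w=\Theta\big(q^{\min(w,N-1)}\big)$.
\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:speed}. The factor $q$ can be reached with a spanning tree alone. By (iii), the other links improve its order exactly when every deficient set contains a path of at most $w$ nodes that joins two links of its cut.

\section{Examples}\label{sec:examples}

All the values below follow from the theorems. In the first two examples the system is scalar, with $A=\lambda$ and one sensor.

\emph{Complete graph.} Let $N=10$ and $q=0.3$. The nine nodes without a sensor form a set with $Z_1(S)=22$. Hence $\theta_1\geq1/22$, while $\theta_\infty=0.3^9\approx2\cdot10^{-5}$. With $\g=1$, no linear filter with window $1$ can track $\lambda=5$, while a long window allows every $|\lambda|\leq225$. For general $N$ and $q$, Corollary \ref{cor:steps} gives
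\begin{equation*}
\liminf_{|\lambda|\to\infty}\frac{\g_1^*}{\g^*_\infty}\geq\frac{(N-1)\log(1/q)}{\log(1+(N-1)p/q)} .
\end{equation*}
At fixed $q$ the right side grows like $N/\log N$.

\emph{Ring.} Let $N=20$, $q=1/2$ and $\lambda=3$. An arc of ten nodes that avoids the sensor has two cut links at distance $d=9$. For $w=5$, \eqref{eq:Zsep} gives $Z'=33/16$ and $(Z')^3<9$, so three steps are not enough. By Theorem \ref{th:one} four steps are enough with window $0$. Thus $\g_w^*=4$ for $0\leq w\leq5$, as if one link were removed from the ring, while $\g_w^*=2$ for large $w$.

\emph{The first useful window.} If some sensor $j$ lies on no cycle of length at most $w+1$, the set $\Vc\setminus\{j\}$ shows that $\mu_w=1$. If every link lies on such a cycle then $\mu_w\geq2$, because the cycle through a cut link leaves $S$ again after at most $w$ nodes. Hence the least window with $\theta_w=o(q)$ is $2$ on complete graphs with $N\geq3$, $3$ on square grids, and $N-1$ on rings.

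\section{Conclusions}\label{sec:conclusions}

Under independent symmetric failures, the use that a linear filter can make of redundant links depends on how long its nodes remember their own failures. Short windows impose limits that hold for every filter order, and long windows reach the cut-set limits without side information. We have not determined the exact stability threshold or the exact value of $\theta_w$ for a fixed finite window on a general graph. Other open points are Theorem \ref{th:one} for eigenvalues of higher geometric multiplicity, failures correlated in time, and the least order needed in Theorem \ref{th:exact}.

\appendix
\section{Proofs}

\subsection{Proof of Lemmas \ref{lem:walker} and \ref{lem:scalar}}\label{app:walker}

\textit{Lemma \ref{lem:walker}.} The two possible outputs come from Steps 3 and 4. We claim that if $2N^3$ good steps remain at Step 2, then there is an admissible tour that ends as soon as the walker has passed them, or earlier.

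For each of these $2N^3$ steps $k$, let $U_k$ be the component of $i$ in the graph of the working links of $\Ec_\Kc$. If $U_k\subseteq\Kc$, all the links at $U_k$ are in $\Ec_\Kc$. Then $U_k$ is the component of $i$ among all working links, and $U_k\in\Uc$. So every tour that visits all of some $U_k$ is admissible.

Say that step $k$ \emph{serves} $u$ if $u\in U_k$. Call $u$ rare if fewer than $2N^2$ of these steps serve it. Fewer than $2N^3$ steps serve a rare node, so some set $U=U_k$ contains no rare node.

A walker at $i$ can reach $u$ within the next $N$ steps that serve $u$. Indeed, the set of nodes that it can have reached never shrinks, and while this set misses $u$, each such step has a working link of $\Ec_\Kc$ leaving it. In the same way the walker can return within $N$ more such steps. Now make round trips to the nodes of $U\setminus\{i\}$, each time choosing the remaining node whose next $2N$ serving steps are completed first. One trip uses at most $2N$ serving steps of any other remaining node. There are fewer than $N$ trips, so all of them can be completed. This proves the claim.

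Each tour chosen in Step 2 therefore uses at most $2N^3$ good steps. Each execution of Step 5 enlarges $\Kc$, so at most $N$ tours are needed, and $m$ good steps ensure success. If a step is not good, all the links of $\partial S$ fail for some $S\notin\Uc$ with $i\in S$. This has probability at most $2^Nq^{\kappa_i}$. A union bound over the sets of $L-m$ steps completes the proof. \hfill$\Box$

\medskip\noindent
\textit{Lemma \ref{lem:scalar}.} Let $D$ bound the number of real entries in the registers of a node, over all the instances. It does not depend on $T$. Replace each of the $L$ steps by a block of $\ell=\lfloor T/L\rfloor\geq D$ steps. At the $h$-th step of a block, a node with entries $a_1,\dots,a_D$ broadcasts $\sum_ba_bh^{b-1}$. Declare that a link works in the block if it works in at least $D$ of its steps. In that case both ends recover the entries by inverting a Vandermonde matrix. This is a linear operation on the stored messages, with coefficients given by the local loss history. The block failures are independent, with probability at most $\binom\ell Dq^{\ell-D}$. Lemma \ref{lem:walker} gives
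\begin{equation*}
\pi_T\leq2^L\Big(2^N\big(\ell^Dq^{\ell-D}\big)^{\kappa_i}\Big)^{L-m},
\end{equation*}
and the statement follows by taking $T$-th roots. \hfill$\Box$

\subsection{Auxiliary results}

The first lemma is the source of the lower bounds for linear filters. For given link states, $\xh^{(i)}_t$ is an affine function of the measurements. Let $\Phi_{a,j}$ be the random matrix that multiplies $y_a^{(j)}$ in it.

\begin{Lemma}\label{lem:psi}
Consider a linear filter with window $w$. Let $i\in S\subsetneq\Vc$, $1\leq s\leq t$ and $T=(t-s+1)\g$. There is a real function $\psi$ of the link states such that
\begin{equation*}
\E[\psi]=1,\qquad\E[\psi^2]\leq Z_w(S)^T,\qquad\E[\psi\,\Phi_{a,j}]=0\quad(j\notin S,\ s\leq a\leq t).
\end{equation*}
Under the hypotheses of Theorem \ref{th:lower}(iii), the same holds with the bound $\E[\psi^2]\leq|\partial S|(Z')^T$.
\end{Lemma}
\textit{Proof.} Unrolling \eqref{eq:f1}--\eqref{eq:f3} writes $\Phi_{a,j}$ as a finite sum of terms. There is one term for each sequence of nodes $v_k$, $(a-1)\g\leq k\leq t\g$, from $j$ to $i$, in which consecutive nodes are equal or adjacent. The term is a product of matrices, and those contributed by $v_k$ depend only on the links at $v_k$ in the steps $k-w+1,\dots,k$. It contains the factor $\beta_k^e$ whenever $e=\{v_{k-1},v_k\}$ is a link. If $w=0$, this factor is then its only dependence on step $k$.

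The variables $\chi^e_k=(p-\beta_k^e)/q$ are independent, with mean $0$ and variance $p/q$. For a set $Y$ of pairs $(e,k)$ let $\chi_Y$ be their product over $Y$. For a nonempty family $\Yc$ closed under subsets, let $\psi_\Yc=\sum_{Y\in\Yc}\chi_Y$. By orthogonality,
\begin{equation}\label{eq:moments}
\E[\psi_\Yc]=1,\qquad\E[\psi_\Yc^2]=\sum_{Y\in\Yc}(p/q)^{|Y|}.
\end{equation}
If $Y\in\Yc$, averaging $\psi_\Yc$ over the variables outside $Y$ gives
\begin{equation}\label{eq:marginal}
\sum_{Y'\subseteq Y}\chi_{Y'}=\prod_{(e,k)\in Y}(1+\chi_k^e)=\prod_{(e,k)\in Y}\frac{1-\beta_k^e}{q}.
\end{equation}

For each of the $T$ steps $k$ of the times $s,\dots,t$, let $\psi_k$ be this function for the family $\{Y\times\{k\}:Y\in\Yc_w(S)\}$. Put $\psi=\prod_k\psi_k$. Independence and \eqref{eq:moments} give $\E[\psi]=1$ and $\E[\psi^2]=Z_w(S)^T$.

Fix a term. Let $k$ be the last step with $v_{k-1}\notin S$, and let $e=\{v_{k-1},v_k\}\in\partial S$. Only the matrices of $v_k,\dots,v_{\min(k+w-1,t\g)}$ can depend on step $k$, and these nodes form a walk inside $S$. Let $Y$ be the set of links of $\partial S$ that they touch, or $Y=\{e\}$ if $w=0$. Then $e\in Y\in\Yc_w(S)$. Average over the states at step $k$ of the links in $\partial S\setminus Y$. This does not affect the term or the other factors of $\psi$. By \eqref{eq:marginal} it turns $\psi_k$ into a multiple of $1-\beta_k^e$. The term is a multiple of $\beta_k^e$, so the product vanishes. This proves the first statement.

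For the second, put $c=|\partial S|$ and $b=d-w+1\geq1$. Consider the pairs $(e,k)$ with $e\in\partial S$ and $k$ among the $T$ steps. Let $\Yc$ consist of the sets of such pairs in which any two pairs on distinct links are at least $b$ steps apart, and take $\psi=\psi_\Yc$. For a fixed term, let $Y$ be the set of the pairs $(e,k)$ such that one of $v_k,\dots,v_{k+w-1}$ is an end of $e$. The term depends on no other such pair, and it contains a factor $\beta_k^e$ with $(e,k)\in Y$. Passing from one cut link to another takes at least $d$ steps, so $Y\in\Yc$. By \eqref{eq:marginal} the term is again orthogonal to $\psi$.

It remains to bound the sum in \eqref{eq:moments}. Let $\alpha_k$ be the total weight of the sets of $\Yc$ within the first $k$ steps that are empty or end on a given link $e$. By symmetry it does not depend on $e$, and $\alpha_0=1$. Every set counted by $\alpha_{k-1}$ can be extended by $(e,k)$. Any other set that can be so extended ends on another link within the first $k-b$ steps. With $\alpha_k=0$ for $k<0$, this gives
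\begin{equation*}
q^{-1}\alpha_{k-1}\leq\alpha_k\leq q^{-1}\alpha_{k-1}+(c-1)\frac pq\,\alpha_{k-b}.
\end{equation*}
The left inequality yields $\alpha_{k-b}\leq q^{b-1}\alpha_{k-1}$, hence $\alpha_k\leq Z'\alpha_{k-1}$. Finally $\E[\psi^2]\leq c\,\alpha_T\leq c(Z')^T$. \hfill$\Box$

\medskip
The next two lemmas turn protocols into filters. Let $\Gamma_j$ be the orthogonal projector on the row space of the observability matrix of $(C_j,A)$. The rows of $\Gamma_jA^{n-1}$ lie in this space. Hence, for $t\geq n$, a fixed linear function of the last $n$ measurements of node $j$ equals
\begin{equation}\label{eq:zeta}
\zeta_j(t)=\Gamma_jx_t+\epsilon_j(t),\qquad\sup_t\E\|\epsilon_j(t)\|^2<\infty.
\end{equation}
For $|\lambda|\geq1$, let $\Pi_\lambda$ be the real spectral projector of $A$ for $\{\lambda,\bar\lambda\}$, and let $\Uc_\lambda$ be the family of nonempty sets that are not blind to $\lambda$. If $U\in\Uc_\lambda$, the $A$-invariant subspace $\bigcap_{j\in U}\ker\Gamma_j$ has no eigenvector for $\lambda$ or $\bar\lambda$, so it lies in $\ker\Pi_\lambda$. We can therefore choose matrices with
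\begin{equation}\label{eq:B}
\sum_{j\in U}B_{U,j}\Gamma_j=\Pi_\lambda,\qquad B_{U,j}=\Pi_\lambda B_{U,j}.
\end{equation}

\begin{Lemma}\label{lem:frames}
Let $I\subseteq\Vc$. Suppose that for each eigenvalue $|\lambda|\geq1$ and all large $T$ there is a protocol of $T$ steps in which each $i\in I$ either succeeds for $\Uc_\lambda$ and \eqref{eq:B}, or outputs $\eta_j$ for some $j\in I$, the choice being determined by the link states. Suppose that the second case has probability at most $\pi_T$, with $\limsup_T\pi_T^{1/T}<|\lambda|^{-2/\g}$. Then, for all large $\tau$, repeating these protocols with $T=\g\tau$ gives a linear filter that is mean square bounded on $I$.
\end{Lemma}
\textit{Proof.} Let $\tau\geq n$, and let frame $a\geq1$ consist of the times $a\tau,\dots,(a+1)\tau-1$. For each $\lambda$, node $j$ starts the frame with an estimate $\eta_{j,a}$ of $\Pi_\lambda x_{a\tau}$ in the range of $\Pi_\lambda$, where $\eta_{j,1}=0$. The nodes run the protocol on the inputs $\zeta_j(a\tau)$, $\eta_{j,a}$, obtain outputs $o_j$, and set $\eta_{j,a+1}=A^\tau o_j$. The estimate $\xh_t^{(j)}$ during the frame is the sum of $A^{t-a\tau}\eta_{j,a}$ over the distinct projectors $\Pi_\lambda$. Before the first frame it is zero. These additional operations have deterministic coefficients and do not change the window.

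Fix $\lambda$ and let $V_a=\sum_{i\in I}\E\|\Pi_\lambda x_{a\tau}-\eta_{i,a}\|^2$. If $i$ succeeds, \eqref{eq:zeta} and \eqref{eq:B} give $o_i-\Pi_\lambda x_{a\tau}=\sum_{j\in U}B_{U,j}\epsilon_j(a\tau)$. Otherwise its error is one of the errors in $V_a$, and these are independent of the link states of the frame. Hence
\begin{equation*}
V_{a+1}\leq2N\|A^\tau\Pi_\lambda\|^2\,\pi_{\g\tau}V_a+c_\tau,
\end{equation*}
with $c_\tau$ independent of $a$. Since $\|A^\tau\Pi_\lambda\|^{1/\tau}\to|\lambda|$, the coefficient of $V_a$ is less than one for large $\tau$. So the error is mean square bounded at the start of the frames, and therefore inside them. The component of $x_t$ along the eigenvalues of modulus less than one is itself mean square bounded. \hfill$\Box$

\medskip
Let $M$ be the number of sensors, and let $\bar W\in\Real^{N\times N}$ have entries $1/M$ in the columns of the sensors and $0$ elsewhere.

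\begin{Lemma}\label{lem:dkf}
Suppose that a protocol of $\g$ steps with window $w$ maps inputs $z^{(j)}$ to outputs $\sum_jW_{ij}z^{(j)}$, where $W$ is a row stochastic matrix determined by the link states. Suppose that $W\neq\bar W$ with probability at most $\pi$. There are $c,\pi_0>0$, depending only on the system and $N$, such that $\Delta_w(\g)\leq c\pi$ whenever $\pi\leq\pi_0$.
\end{Lemma}
\textit{Proof.} We use the correction step of \cite{source}, with $K^{(i)}=MP_\infty C_i^\top R_i^{-1}$, and replace its averaging step by the protocol:
\begin{equation*}
z_t^{(i)}=A\xh^{(i)}_{t-1}+K^{(i)}\big(y_t^{(i)}-C_iA\xh_{t-1}^{(i)}\big),\qquad\xh_t^{(i)}=\sum_j(W_t)_{ij}z_t^{(j)}.
\end{equation*}
Let $\bar x_t$ be the centralized filter with constant gain $K_\infty$. Set $X_t=\col_i(\xh_t^{(i)}-\bar x_t)$, $A_D=\diag_i((I_n-K^{(i)}C_i)A)$, $J=\bar W\otimes I_n$ and
\begin{equation*}
h_t=\col_i\Big(K^{(i)}\big(y^{(i)}_t-C_iA\bar x_{t-1}\big)-K_\infty\big(y_t-CA\bar x_{t-1}\big)\Big).
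\end{equation*}
Then $h_t$ is mean square bounded and $Jh_t=0$. Since the rows of $W_t$ sum to one,
\begin{equation*}
X_t=JA_DX_{t-1}+\big((W_t-\bar W)\otimes I_n\big)(A_DX_{t-1}+h_t).
\end{equation*}
The nonzero eigenvalues of $JA_D$ are those of $A_C$. So there is a Euclidean norm $\|\cdot\|_*$ in which $JA_D$ has norm $\varrho<1$. The matrix $W_t$ is bounded and independent of $(X_{t-1},h_t)$. Thus $u_t=(\E\|X_t\|_*^2)^{1/2}$ satisfies
\begin{equation*}
u_t\leq(\varrho+c_1\sqrt\pi)u_{t-1}+c_1\sqrt\pi
\end{equation*}
for a constant $c_1$, and $\limsup_t\E\|X_t\|^2\leq c\pi$ for small $\pi$. By the orthogonality principle, $\tr(P^{(i)}_t-P_t)=\E\|\xh^{(i)}_t-\xh^c_t\|^2$. The same principle gives $\E\|\bar x_t-\xh_t^c\|^2\to0$, because the second moments of both errors tend to $P_\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

We use the inequality $\E\|X\|^2\geq\|\E[\psi X]\|^2/\E[\psi^2]$ with $\psi$ from Lemma \ref{lem:psi}.

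(i) For given link states $\xh_t^{(i)}$ is an affine estimator. By orthogonality, $P_t^{(i)}-P_t$ is the second moment of $\xh_t^c-\xh_t^{(i)}$. In this difference $g_t^{(j)}$ has coefficient $P_tC_j^\top R_j^{-1}-\Phi_{t,j}$, and it is uncorrelated with $x_0$ and the other noises. For $u\in\Real^n$, Lemma \ref{lem:psi} with $s=t$ gives
\begin{align*}
u^\top(P_t^{(i)}-P_t)u&\geq\sum_{j\notin S}\E\big\|R_j^{1/2}(P_tC_j^\top R_j^{-1}-\Phi_{t,j})^\top u\big\|^2\\
&\geq Z^{-\g}\sum_{j\notin S}\|R_j^{-1/2}C_jP_tu\|^2 .
\end{align*}

(ii) Write $x_t-\xh^{(i)}_t=e_0+\sum_{a=1}^t(E_af_{a-1}+E'_ag_a)$, where $e_0$ depends only on $x_0$ and the link states, and $E_a,E_a'$ depend only on the link states. With $\omega_a=\|E_aQ^{1/2}\|_F^2+\|E'_aR^{1/2}\|_F^2$ we have $\tr(P_t^{(i)})\geq\sum_a\E[\omega_a]$.

Let $\xi$ be a unit eigenvector for $\lambda$ with $C_j\xi=0$ on $S$, and let $n\leq s\leq t$. We evaluate the linear map $\sum_a(E_af_{a-1}+E_a'g_a)$ on a complex test input. By controllability, choose $f_{s-n},\dots,f_{s-1}$ in the complex range of $Q^{1/2}$ that steer $x_{s-n}=0$ to $x_s=\xi$. Put $g_a=-Cx_a$ for $s-n<a<s$, and set the other noises to zero. Then all the measurements before time $s$ vanish, and so do all the measurements in $S$. The value of the map is
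\begin{equation*}
e_s=\lambda^{t-s}\xi-\sum_{a=s}^t\sum_{j\notin S}\lambda^{a-s}\Phi_{a,j}C_j\xi .
\end{equation*}
The test inputs for different $s$ can be taken as translates of each other. So, by the Cauchy--Schwarz inequality, there is $c$ depending only on the system and $\xi$ such that
\begin{equation}\label{eq:test}
\|e_s\|^2\leq c\sum_{s-n<a\leq s}\omega_a .
\end{equation}
Lemma \ref{lem:psi} gives $\E[\psi e_s]=\lambda^{t-s}\xi$, hence
\begin{equation*}
\E\|e_s\|^2\geq|\lambda|^{2(t-s)}Z^{-(t-s+1)\g}\geq Z^{-\g}.
\end{equation*}
Summing \eqref{eq:test} over the multiples $s$ of $n$ yields $\tr(P_t^{(i)})\geq\lfloor t/n\rfloor Z^{-\g}/c$.

(iii) Repeat both arguments with the second statement of Lemma \ref{lem:psi}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}

Clearly (c) implies (b). By Theorem \ref{th:lower}(ii) and \eqref{eq:Zs}, (b) implies (a).

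To prove that (a) implies (c), run one instance of Fig.~\ref{fig:walker} for each projector $\Pi_\lambda$, with the family $\Uc_\lambda$ and the matrices \eqref{eq:B}. Condition (a) says that $q^{\kappa_i}<|\lambda|^{-2/\g}$ in each instance. Choose $L$ so that $q^{\kappa_i(1-m/L)}<|\lambda|^{-2/\g}$ for all instances and all nodes that satisfy (a). By Lemma \ref{lem:scalar}, Lemma \ref{lem:frames} applies with $I=\{i\}$ for each such node, and one large $\tau$ serves all of them. The resulting filter has finite order, window $\g\tau$ and scalar messages.

For the last statement, let $S\ni i$ be blind to $\lambda$, put $\varrho=q^{\g|\partial S|}$, and suppose $|\lambda|^2\varrho\geq1$. For $n<s\leq t$, consider the event that $s-1$ is the last time up to $t$ at which a link of $\partial S$ works. These events are disjoint, with probabilities $(1-\varrho)\varrho^{t-s+1}$. On such an event, for given link states, the estimate at $i$ uses only $y_1,\dots,y_{s-1}$ and the measurements in $S$. In the Gaussian case the best estimate from these data is affine. These data vanish on the test input of Appendix \ref{app:lower}, so by \eqref{eq:test} its mean square error is at least $|\lambda|^{2(t-s)}/c$. Summing over $s$ gives the lower bound $(t-n)\varrho(1-\varrho)/c$, which diverges. \hfill$\Box$

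\subsection{Proof of Theorem \ref{th:one}}\label{app:one}

If $S$ attains $r_\lambda$, then \eqref{eq:Zs} gives $Z_1(S)\leq Nq^{-r_\lambda}$. If $S$ is a blind singleton, then $Z_0(S)\leq N/q$. Necessity follows from Theorem \ref{th:lower}(ii).

For sufficiency we use an acyclic ordering, as in \cite{mitra}. Fix $\lambda\in\Lambda$, with eigenvector $\xi$, and call $j$ a source if $C_j\xi\neq0$. Sources exist by observability. The blind sets are the nonempty sets without sources. Start from the set $S$ of all the non-sources, and repeatedly remove from $S$ a node with at least $r_\lambda$ neighbors outside $S$. This orders the nodes, sources first, so that every non-source has at least $r_\lambda\geq1$ earlier neighbors.

A source $j$ holds the constant value $B_{\{j\},j}\zeta_j$. Any other node $j$ starts from $\eta_j$. At each step it copies the value of the first earlier neighbor whose link works, and it keeps its value if there is none. This rule has window $1$.

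Trace the output of a node backwards. The position at step $k$ is determined by the later steps. So at a non-source the trace stays in place with conditional probability at most $q^{r_\lambda}$, and otherwise it moves to an earlier node. If it has not reached a source in $T\geq N$ steps, it has stayed in place at least $T-N$ times. This has probability at most
\begin{equation}\label{eq:dag}
\pi_T=T^Nq^{r_\lambda(T-N)}.
\end{equation}
For an eigenvalue $|\lambda|\geq1$ outside $\Lambda$, every node $j$ succeeds alone with $U=\{j\}$. Now apply Lemma \ref{lem:frames} with $I=\Vc$. The values for different projectors lie in independent subspaces, so their sum can be sent as one vector of $\Real^n$.

For window $0$, each non-source $j$ uses one fixed earlier neighbor $u$ and adds $\beta_k^{ju}(z^{(u)}-z^{(j)})$ to its value. Then \eqref{eq:dag} holds with $1$ in place of $r_\lambda$. \hfill$\Box$

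\subsection{Proof of Theorem \ref{th:speed}}\label{app:speed}

\textit{Lower bounds.} Since $P_\infty$ is positive definite, \eqref{eq:gap} gives $\theta_w\geq1/Z_w(S)$ for every deficient $S$. In particular $\theta_w\geq2^{-|\Ec|}q^{\mu_w}$. One side of a minimum cut is deficient, so $\theta_w\geq q^\kappa$. For $S=\Vc\setminus\{j\}$, where $j$ is a sensor of degree $\nu$, each node of $S$ touches at most one cut link. Hence $Z_1(S)=1+\nu p/q$ and $\mu_w\leq\min(w,\nu)$ for $w\geq1$. This proves all the lower bounds.

\textit{Upper bound in (ii).} Use Fig.~\ref{fig:walker} with $\Uc$ the family of the sets that contain all the sensors. Take $B_{U,j}=I_n/M$ for sensors, $B_{U,j}=0$ otherwise, and $\zeta_j=\eta_j=z^{(j)}$. Repeat each message for $\ell$ steps, which replaces $q$ by $q^\ell$. Run this protocol $\lfloor\g/(L\ell)\rfloor$ times, keeping $\zeta_j$ and using each output as the next $\eta_j$. The window is $L\ell$. A node ends with the average over the sensors if it succeeds in some run, and with its own input otherwise. Since $\kappa_i\geq\kappa$, Lemma \ref{lem:walker} shows that Lemma \ref{lem:dkf} applies with
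\begin{equation*}
\pi=N\big(2^{(N+1)L}q^{\kappa\ell(L-m)}\big)^{\lfloor\g/(L\ell)\rfloor}.
\end{equation*}
This gives \eqref{eq:thetaw} when its right side is less than one. Otherwise \eqref{eq:thetaw} follows from (i). Letting $L,\ell\to\infty$ gives the limit.

\textit{The remaining upper bounds.} From each node we send one backward walker towards each sensor $j$. It stops when it reaches $j$, and it collects $z^{(v)}/M$ at its final position $v$. The resulting $W$ is row stochastic, and $W=\bar W$ if all the walkers arrive. By Lemmas \ref{lem:reversal} and \ref{lem:dkf} it is enough to bound the probability that one walker does not arrive.

For (i), the walker follows a spanning tree rooted at $j$. This is the rule with window $0$ of Appendix \ref{app:one}. The probability is at most $\g^Nq^{\g-N}$, so $\theta_0\leq q$.

For (iii) and (iv), number the steps $1,\dots,\g$ in the order in which the walker meets them. At step $k$ it sees the steps $k,\dots,\min(k+w-1,\g)$ of the links at its position. A \emph{failure} is a pair $(e,k)$ such that $e$ fails at step $k$. We show that if the walker does not arrive, there are at least $\alpha(\g-c)$ failures, with $c$ independent of $\g$. This event has probability at most $2^{|\Ec|\g}q^{\alpha(\g-c)}$, so $\theta_w\leq2^{|\Ec|}q^\alpha$ for small $q$.

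\textit{Part (iii), with $\mu_w\geq2$ and $\alpha=1+1/(2w^2)$.} Start from $S=\Vc\setminus\{j\}$. Since $\mu_w\geq2$, there is a path in $S$ of at most $w$ nodes, possibly a single node, whose ends carry two distinct links of $\partial S$. Call this path, together with these two links, an ear. Remove its nodes from $S$ and repeat until $S$ is empty. The walker moves along the ear that contains its position until it leaves through an end link. It is then at $j$ or in an earlier ear, so it visits at most $N$ ears.

On an ear the walker has a heading, initially fixed in any way. At each step it first reverses the heading if the link ahead fails in all the steps that it sees. Then it crosses the link now ahead if this works, and otherwise it stays. A \emph{leg} consists of the steps from one reversal, included, to the next reversal on the same ear, excluded. A leg has at most $w-1$ moves. From any step without reversal a move occurs within $w$ steps. So a leg has length $l\leq1+w(w-1)\leq w^2$. In the same way, the parts of a visit to an ear that precede and follow its legs have at most $1+w^2$ steps each.

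The link that caused the reversal stays behind the walker during the leg, and it fails in the first $\min(l,w)$ steps. The link ahead fails at each stay, and there are at least $l-w+1$ stays. Thus a leg contains at least $l$ failures, and at least $l+1$ if $l\geq w$. Suppose that two consecutive legs are both shorter than $w$. The link that caused the first reversal still fails at the first step of the second leg, and it differs from the link that caused the second reversal. So the second leg has an additional failure.

In all cases two consecutive legs, which last at most $2w^2$ steps, contain more failures than steps. Group the legs of each ear in consecutive pairs. At most $5w^2$ steps per ear are left out. Hence there are at least $\alpha(\g-5Nw^2)$ failures.

\textit{Part (iv), with $\alpha=w$.} By monotonicity we may assume $w\leq N-1$. If the walker sees a step at which its link to $j$ works, it waits for that step and crosses. Otherwise it goes to the least recently visited node among its own position and the neighbors that it can reach at the current step, unvisited nodes coming first.

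Suppose that it does not arrive, and let $v_k$ be its position at step $k$. For $1\leq k\leq\g-w$, let $k+1-a$ be the last earlier step at which it was at $v_{k+1}$, with $a=\infty$ if there is none. The link from $v_{k+1}$ to $j$ fails in the steps $k+1,\dots,k+w$. The last $\min(a,w)$ of these failures were not seen at earlier visits. If $a<w$, at least $N-1-a\geq w-a$ nodes other than $j$ are not among $v_{k+1-a},\dots,v_k$. All of them were preferred to $v_{k+1}$, so their links to $v_k$ fail at step $k$. Each $k$ therefore accounts for $w$ new failures, for a total of at least $w(\g-w)$. \hfill$\Box$

\end{document}
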